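# The Price of Aspect Ratio in Low Rank Makespan Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhaskara, Krishnaswamy, Talwar and Wieder gave an approximation scheme for makespan minimization when the processing times have positive (non-negative) rank $D$ and aspect ratio $\Delta$. It is quasi-polynomial when $\Delta$ is polynomial. We determine how far it can be improved, assuming the Exponential Time Hypothesis (ETH).

For every fixed $D\ge3$ and every fixed approximation ratio strictly between $1$ and $3/2$, the best running time is $2^{(\log\Delta)^{D-1\pm o(1)}}$ times a polynomial. For $n$ jobs with positive integer processing times bounded by a polynomial, it is $n^{(\log n)^{D-2\pm o(1)}}$. In particular, such instances have no PTAS even at rank three.

For ordinary rank $D\ge4$ the answer is exponentially larger, namely $2^{\Delta^{D/2-1\pm o(1)}}$, and beating $3/2$ with polynomially bounded entries is NP-hard. Finally, when the aspect ratio is unrestricted, we show that positive rank four is as hard to approximate as general unrelated machines.

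## 1 Introduction

In makespan minimization on unrelated machines, job $j$ takes time $p_{ij}$ on machine $i$. We must assign $n$ jobs to $m$ machines so that the largest load is as small as possible. Lenstra, Shmoys and Tardos [14] gave a $2$-approximation and proved that every ratio below $3/2$ is NP-hard.

Bhaskara, Krishnaswamy, Talwar and Wieder [6] proposed to measure an instance by the positive rank of $P=(p_{ij})$. They found that constant rank is already APX-hard, but their reductions use exponentially large numbers. They explained this with an algorithm [6, Theorem 3.1]: if either the jobs or the machines have aspect ratio $\Delta$, then for fixed $D$ and $\varepsilon$ a $(1+\varepsilon)$-approximation takes time $n^{(\log\Delta)^{O(D)}}$.

This leaves open what happens when the numbers are of moderate size. Can the quasi-polynomial scheme be made polynomial? Must the exponent grow with the rank? Does it matter that the factorization is non-negative?

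**1.1 Motivation** Low rank models a system with a few resources, such as processor, memory and network. The speeds of these resources may differ a great deal between machines, but hardly by a factor exponential in the number of jobs. Polynomial aspect ratio is therefore a natural regime for the model. It includes all instances whose processing times are positive integers written in unary.

**1.2 Problem Definition** In $\mathsf{LRS}(D)$, job $j$ has a size vector $\mathbf u_j\in\mathbb R^D_{\ge0}$, machine $i$ has a speed vector $\mathbf v_i\in\mathbb R^D_{\ge0}$, and $p_{ij}=\mathbf u_j\cdot\mathbf v_i$. We speak of *ordinary rank* $D$ if the vectors may have negative coordinates. A set of vectors has *aspect ratio* $\Delta$ if, in each coordinate, its values are within a factor $\Delta$ of one another.

The following notion covers both kinds of rank. A matrix has *spread* at most $\Delta$ if its rows and columns can be multiplied by positive numbers so that all entries lie in $[1,\Delta]$. If either the jobs or the machines have aspect ratio $\Delta$, then $P$ has spread at most $\Delta$, apart from zero rows and columns, which are trivial to handle.

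Jobs and machines are listed one by one, and $|I|$ denotes the input length. Hidden constants may depend on $D$ and $\varepsilon$. We assume $\Delta\ge4$ and write $[S]=\{0,\dots,S-1\}$.

**1.3 Related Work** Chen, Ye and Zhang [8] proved $3/2-\varepsilon$ hardness for rank four. Chen, Marx, Ye and Zhang [7] proved APX-hardness for rank three, and Maack, Pukrop and Rasmussen [16] raised that bound to $3/2-\varepsilon$. These reductions use exponentially large numbers and do not exclude a PTAS at polynomial aspect ratio. The paper [7] also gives algorithms and ETH lower bounds for *exact* solution, parameterized by the rank and the largest processing time. Jansen and Maack [11] gave an efficient approximation scheme for few types of related machines, which we use.

Our reductions borrow several ideas:

- Coordinates of the form $N^{\pm x}$ come from [6].
- Complementary constraints are used to make an instance exactly full in [15].
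- Packing many equalities into one number goes back to Karp [12].
- Structuring a formula by a routing network [5] is familiar from PCP constructions [18], and our mesh routing follows [1].

**1.4 Our Results** Fix the rank and a ratio strictly between $1$ and $3/2$. The table bounds the best $F$ for which that ratio can be achieved in time $2^{F(\Delta)}|I|^{O(1)}$ on instances of spread at most $\Delta$.

| | Achievable | Impossible under ETH |
|---|---|---|
| Positive rank $D\ge3$ | $O((\log\Delta)^{D-1}\log\log\Delta)$ | $o((\log\Delta)^{D-1}/\log\log\Delta)$ |
| Ordinary rank $D\ge4$ | $O(\Delta^{D/2-1}\log\Delta)$ | $o(\Delta^{D/2-1}/\log\Delta)$ |

The lower bounds (Section 2) are our main contribution. The upper bounds (Section 3) follow quickly from known theorems and show that both exponents are right.

Thus, under ETH, the quasi-polynomial running time in [6] is unavoidable from rank three on. At polynomial aspect ratio, each further unit of positive rank costs one more factor of $\log n$ in the exponent, up to $\log\log n$ factors. Non-negativity is essential, since ordinary rank four is APX-hard with polynomially bounded entries.

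The authors of [6] also ask for a better than $2$ approximation at constant rank. Section 4 gives a short reduction showing that, with unrestricted aspect ratio, this is the general problem already at rank four.

## 2 Hardness Results

**Theorem 2.1.** *Assume ETH, and fix $D\ge3$ and $0<\varepsilon<1/2$. Consider instances of $\mathsf{LRS}(D)$ in which all vector coordinates and all processing times are integers in $[1,\Delta]$. There is no $(3/2-\varepsilon)$-approximation that runs*

1. *in time $2^{o((\log\Delta)^{D-1}/\log\log\Delta)}|I|^{O(1)}$; or*
2. *in time $|I|^{o((\log n)^{D-2}/\log\log n)}$ on the instances with $\Delta\le n$; or*
3. *in polynomial time on the instances with $\log\Delta\le(\log n)^\gamma$, for any fixed $\gamma>1/(D-1)$.*

**Theorem 2.2.** *Fix $D\ge4$, and consider matrices of ordinary rank at most $D$ with integer entries in $[1,\Delta]$. Under ETH, no ratio below $3/2$ can be achieved in time $2^{o(\Delta^{D/2-1}/\log\Delta)}|I|^{O(1)}$. Achieving such a ratio is NP-hard even when $\Delta\le n$.*

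**Outline of the reduction.** We place job types on a $d$-dimensional grid of side $O(S)$, where $d\ge2$ is fixed. Such a grid fits in positive rank $d+1$ with $\Delta=2^{O(S)}$, and in ordinary rank $d+2$ with $\Delta=O(S^2)$.

Drawing a formula on the grid is not enough. Grids have separators of size $O(S^{d-1})$, so gadgets with constantly many states give instances solvable in time $2^{O(S^{d-1})}$ (compare [17]). For positive rank three this is only polynomial in $\Delta$. We instead put exponentially many machines on a grid edge, so that a job count carries $S$ bits. The grid can then hold a formula of size $\Omega(S^d/\log S)$.

For $d=2$ these counts must also cross one another. Our crossing lets jobs leak from one wire to the other, and we rule out the leak by a global pricing argument.

### 2.1 Packing a Formula into a Small Grid

We reduce from 1-in-3-SAT, where a clause $R(\ell_1,\ell_2,\ell_3)$ requires exactly one true literal. A 3-SAT clause $x\vee y\vee z$ can be replaced by
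$$R(\bar x,a_1,a_2)\wedge R(y,a_2,a_3)\wedge R(\bar z,a_3,a_4)$$
with fresh variables $a_1,\dots,a_4$. So the problem is NP-hard. By the sparsification lemma [10], ETH excludes time $2^{o(\mu)}$ for $\mu$ clauses.

We use the following standard routing fact twice.

**Lemma 2.1.** *For a finite set $A$, every permutation $\sigma$ of $A^k$ is a composition of $2k-1$ permutations that change only coordinate $k,k-1,\dots,1,\dots,k-1,k$, respectively. They can be found in time polynomial in $|A|^k$.*

*Proof.* The case $k=1$ is trivial. For $k>1$, form a bipartite multigraph on two copies of $A^{k-1}$. For each $x\in A^k$, join the first $k-1$ coordinates of $x$ to those of $\sigma(x)$. The graph is $|A|$-regular, so it splits into perfect matchings indexed by $A$.

First replace $x_k$ by the index of the matching containing $x$. Then apply all the matchings to the first $k-1$ coordinates in parallel, by induction. Finally set the last coordinate to $\sigma(x)_k$. ∎

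We turn the formula into inequalities $\sum_\ell 2^{h_\ell}\ell\ge B$ over the literals of Boolean variables, which we call *bits*. Each bit is placed in a *cell*, a point of $\mathbb Z^d$.

A *bus* for an inequality is a path with one node designated as its root, subject to the following conditions.

- Each node lies in a cell, and adjacent nodes lie at distance at most one.
- Each node $v$ has a *level* $h(v)$. The root has level $0$, and the level of any other node exceeds that of its parent by $0$ or $1$.
- Each term $2^h\ell$ is attached to its own node, which has level $h$ and lies in the cell of the bit of $\ell$.

Let $\varphi$ have $\mu$ clauses. Put $q=\lceil\log_2 4\mu\rceil$ and $Q=2q-1$. Choose an integer $S$ and a power of two $b$ such that
$$4\le b\le\min(S,2^q),\qquad bS^{d-1}\ge Q2^q. \tag{1}$$

**Lemma 2.2.** *In time polynomial in $\mu$ and $S$ we can construct a system of inequalities with buses such that:*

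1. *The system is solvable if and only if $\varphi$ is satisfiable.*
2. *Each literal occurs in two or three inequalities. The coefficients of a bit $\xi$ and those of $\bar\xi$ have the same sum $c(\xi)$. The right-hand sides add up to $\sum_\xi c(\xi)$.*
3. *Every inequality has $1\le B\le\sum_\ell2^{h_\ell}\le2^{b+1}$.*
4. *All bits and bus nodes lie in a box of side $O(S)$, with $O(1)$ in each cell.*

*Proof.* **Bits.** Give the literals of clause $j\in[\mu]$ the slots $4j,4j+1,4j+2$ in $[2^q]$. Let $\sigma$ permute the slots of each variable cyclically and fix the unused slots. By Lemma 2.1, $\sigma=\sigma_{Q-1}\circ\dots\circ\sigma_0$, where each $\sigma_\tau$ changes only one fixed binary digit.

Introduce bits $\xi_{\tau,i}$ for $\tau\in\mathbb Z_Q$ and $i\in[2^q]$, and require
$$\xi_{\tau,i}=\xi_{\tau+1,\sigma_\tau(i)}. \tag{2}$$
Values for the bits $\xi_{0,i}$ extend to a solution of (2) exactly when they agree on the slots of each variable. Write each clause as an equation $\ell_1+\ell_2+\ell_3=1$ in the bits $\xi_{0,i}$ of its slots. These equations and (2) are solvable exactly when $\varphi$ is satisfiable.

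**Words.** The *word* $(\tau,\omega)$ consists of the bits $\xi_{\tau,\omega b+t}$ for *positions* $t\in[b]$. By (1), we can give the words distinct *addresses* $y\in[S]^{d-1}$. The bit in position $t$ goes in cell $(t,y)$.

Fix a word and a sign $s\in\{-,0,+\}$. Let $T$ be the set of its positions at which $\sigma_\tau(i)-i$ has sign $s$, and suppose $T\neq\emptyset$. Only one digit can change. Hence the images lie in a single *target word*, at positions $t+a$ for a common shift $a$. For each fixed sign, distinct words have distinct targets.

Write $\xi_t$ and $\xi'_t$ for the bits of the word and of its target, and let $t_0=\min T$. Binary expansions are unique, so these $|T|$ equalities of (2) are equivalent to the single equation
$$\sum_{t\in T}2^{t-t_0}\bigl(\xi_t+\bar\xi'_{t+a}\bigr)=\sum_{t\in T}2^{t-t_0}. \tag{3}$$
Each bit occurs in two equations (3) and in at most one clause equation. Replace every equation $\sum2^{h_\ell}\ell=B$ by the pair
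$$\sum2^{h_\ell}\ell\ge B,\qquad \sum2^{h_\ell}\bar\ell\ge\sum2^{h_\ell}-B .$$
This gives properties 1–3.

**Routing.** For each sign, we connect $(0,y)$ to $(0,y')$ by a walk whenever the word at $y$ has its target at $y'$. Extend $y\mapsto y'$ to a permutation of $[S]^{d-1}$, and split it into $2d-3$ factors by Lemma 2.1.

Each walk starts along the first axis in the negative direction. Suppose factor $j\in[2d-3]$ changes coordinate $r$ of the address. A walk with current address $y$ turns when its first coordinate is $-(jS+y_r+1)$. It moves straight to its new address and then resumes its course. At depth $(2d-3)S$ it reverses and returns straight to $(0,y')$.

Consider a cell in the $S$ layers belonging to one factor. It meets at most one walk before that walk's turn, one during its turn, one after its turn, and one on the way back. So each cell is used $O(1)$ times.

**Buses.** Each inequality from (3) gets its own bus, with a root in cell $(0,y)$ and two branches. The first branch visits the cells $(t,y)$, $t\in[b]$, at levels $\max(0,t-t_0)$. The second follows the walk to $(0,y')$ at level $0$. It then visits the cells $(t,y')$ at levels $\max(0,t-a-t_0)$, which start at $0$ because $a+t_0\ge0$.

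The bits of a clause lie in three consecutive cells, so three nodes of level $0$ form a bus for each clause inequality. Property 4 follows. ∎

### 2.2 Networks of Jobs and Machines

A *network* is a graph with $n_v$ jobs at each vertex $v$ and $m_e$ machines on each edge $e$. An edge has a *width* $w(e,v)\in\{1,2\}$ at each end, and the two widths are not both $2$. An edge with both widths $1$ is a *link*. The intention is that a machine of $e$ serves one end $v$ and runs up to $w(e,v)$ of its jobs.

Accordingly, a *solution* gives $k(e,v)\in\mathbb Z_{\ge0}$ machines of $e$ to each end $v$, so that
$$k(e,u)+k(e,v)\le m_e\quad\text{for each }e=uv,\qquad \sum_{e\ni v}w(e,v)k(e,v)\ge n_v\quad\text{for each }v.$$

A network is *tight* if it comes with prices $\pi(e)>0$ and budgets $\beta(v)$ such that $\sum_v\beta(v)=\sum_em_e\pi(e)$, and every vertex is of one of two kinds.

- A *plain* vertex has a rate $\pi(v)$ with $\pi(e)=w(e,v)\pi(v)$ for all $e\ni v$. Its budget is $n_v\pi(v)$.
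- A *fork* has two jobs and three edges $e_0,e_1,e_2$, each with one machine. Their widths at the fork are $2,1,1$. Its budget is $\pi(e_0)$, which must equal $\pi(e_1)+\pi(e_2)$.

We build a network from the system of Lemma 2.2 and any integer $M\ge2^{b+1}$.

**Bus Gadgets.** Every bus node $v$ becomes a plain vertex of rate $2^{h(v)}$. The root has $B$ jobs. Every other node $v$ has $M$ jobs, and the edge to its parent $u$ has $M$ machines of price $2^{h(v)}$. This edge has width $1$ at $v$ and width $2^{h(v)-h(u)}$ at $u$.

**Bit Gadgets.** For each literal, take a full binary tree whose leaves are the two or three bus nodes where the literal is attached. Its internal nodes are forks, with $e_0$ leading to the parent. The edges to the leaves are links, which we call *terminals*. The terminal at $v$ has price $2^{h(v)}$, and the fork rule determines the other prices.

The top forks for $\xi$ and $\bar\xi$ have a common parent, the *center* of $\xi$. It is a plain vertex with one job and rate $c(\xi)$, and both its edges have width $1$ there. The center and the forks lie in the cell of $\xi$.

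**Lemma 2.3.** *This network is tight and has maximum degree three. It has a solution if and only if $\varphi$ is satisfiable.*

*Proof.* The degree bound is clear. The budget of each fork and each non-root bus node equals the total price of its parent edge. The remaining edges are the terminals, of total price $2\sum_\xi c(\xi)$. The remaining vertices are the centers and the roots, and each of these two groups has total budget $\sum_\xi c(\xi)$. So the network is tight.

Given values for the bits and a bus node $v$, let $s_v$ be $2^{-h(v)}$ times the sum of the true terms attached at $v$ or its descendants. This is an integer between $0$ and $M$. At the root it is the left-hand side of the inequality.

**Completeness.** Take a solution of the system. Each center takes the machine toward its false literal, and every fork in that tree takes both child edges. Every fork in the other tree takes its parent edge. The terminals of true literals go to their bus nodes.

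Each non-root bus node $v$ keeps $M-s_v$ machines of its parent edge and gives $s_v$ to its parent. Every bus node $v$ then gets room for exactly $s_v$ jobs from its child edges and its terminal. So all vertices are served.

**Soundness.** Take a solution of the network. Each center holds a machine toward one of its literals. Choose such a literal and declare it false. The top fork of its tree has lost its parent edge, so it holds both child edges, and the same is true further down. Hence no bus node holds a terminal of a false literal.

By induction from the ends of a bus, node $v$ gets room for at most $s_v$ jobs from its child edges and its terminal. If $v$ is not the root, it therefore leaves at most $s_v$ machines to its parent. At the root we obtain $B\le s_v$, so every inequality holds. ∎

### 2.3 Drawing the Network

A *grid network* of side $L$ is a tight network whose vertices are distinct points of $[L]^d$. Its edges join points at distance one, except that for $d=2$ it may also contain vertex-disjoint *crossings*.

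A crossing consists of two links forming the diagonals of a unit square. The *rising* diagonal is $\{x,x+(1,1)\}$, and the other is the *falling* diagonal. We require that the ends of the falling diagonal be plain, and that the price of the rising diagonal be at least four times that of the falling one.

**Lemma 2.4.** *The network of Lemma 2.3 can be turned efficiently into a grid network that is solvable if and only if $\varphi$ is satisfiable. Its side $L=O(S)$ does not depend on $M$. It has at least $M$ jobs, and $O(S^dM)$ jobs and machines in all.*

*Proof.* We use two operations on an edge $e=uv$. Both keep the widths at $u$ and $v$.

*Subdivision* replaces $e$ by a path $uzv$. Both new edges have $m_e$ machines and price $\pi(e)$. The vertex $z$ has $m_e$ jobs, and both widths at $z$ are $1$.

*Splitting* replaces a link $e$ by a path $uzz'v$. The new edges have $m_e,2m_e,m_e$ machines and prices $\pi(e),\pi(e)/2,\pi(e)$. Each of $z,z'$ has $2m_e$ jobs. The outer edges have width $2$ at $z$ and $z'$, and the middle edge is a link.

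In both cases the new vertices are plain, and their budgets add up to the increase in total price. If $u$ and $v$ take $k$ and $k'$ machines from their new edges, the new vertices can be served exactly when $k+k'\le m_e$. So both operations preserve tightness and the existence of a solution.

Now regard the cells as unit cubes. Give each edge between neighboring cells its own port on their common facet, from a fixed finite list of rational points. Each cube then contains a graph of bounded size and maximum degree three, with some leaves pinned to ports. There are finitely many such pinned graphs.

For each of them, fix a drawing inside the cube by simple axis-parallel polygonal paths with rational corners. For $d\ge3$ the paths can be taken internally disjoint. For $d=2$ we allow two paths to cross at a right angle. Scale by a constant so that all vertices, corners and crossings lie in $20\mathbb Z^d$.

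Suppose $e$ and $e'$ cross, with $\pi(e)\ge\pi(e')$. Take the crossing as the origin, and assume $e$ is horizontal; otherwise exchange the axes. Reroute as follows:
$$\begin{aligned}
e:&\quad (0,0),(1,0),(2,0)&&\longrightarrow\quad(0,0),(1,1),(2,1),(2,0),\\
e':&\quad (0,-1),(0,0),(0,1)&&\longrightarrow\quad(0,-1),(1,-1),(1,0),(0,1).
\end{aligned}$$
The two paths now share no grid point here. The edge $e$ uses a rising diagonal and $e'$ uses a falling one.

Finally, turn each edge into its drawn path. Each stretch of five steps centered on a falling diagonal is obtained by splitting a link and then splitting the middle link again. All other steps come from subdivision. The stretches are disjoint, and they avoid the other crossings and the first and last steps of each path. In the crossing above, the diagonals get prices $\pi(e)$ and $\pi(e')/4$, as required. No vertex or edge has more than $4M$ jobs or machines. ∎

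Write $p(e,x)$ for the time of a job of vertex $x$ on a machine of edge $e$. These times *realize* the grid network with error $\eta$ if:

- **(R1)** $3-w(e,x)\le p(e,x)\le3-w(e,x)+\eta$ when $x$ is an end of $e$;
- **(R2)** $p(e,x)\ge1$ when $e$ is a rising diagonal and $x$ is an end of the diagonal crossing it;
- **(R3)** $p(e,x)\ge3$ in all other cases.

Case (R2) is the leak mentioned in the outline.

**Lemma 2.5.** *Suppose the processing times realize a grid network with error $\eta$. If the network has a solution, the optimal makespan is at most $2+2\eta$. Otherwise it is at least $3$.*

*Proof.* The first claim follows from (R1). For the second, take a schedule of makespan below $3$. Call a job *stray* if it runs on an edge not incident with its vertex. This is possible only in case (R2).

A machine with no stray job serves at most one end $v$, and runs at most $w(e,v)$ of its jobs. A machine with a stray job belongs to a link, whose own jobs take time at least $2$. It therefore runs only stray jobs, and at most two of them.

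Charge each vertex $\pi(e)$ for every machine of an incident edge $e$ that it uses. Charge it $\pi(e)/2$ for every stray job that it has on an edge $e$. No machine collects more than its price, so the total charge is at most $\sum_v\beta(v)$.

A fork has no stray jobs. It uses $e_0$, or both $e_1$ and $e_2$, and so pays at least its budget. A plain vertex $v$ pays at least $\pi(v)$ per non-stray job. It pays at least $2\pi(v)$ per stray job, because its falling diagonal has price $\pi(v)$.

A single stray job would thus make the total charge exceed $\sum_v\beta(v)$. So there is none, and the schedule gives a solution. ∎

### 2.4 Factor 3/2 Hardness for Positive Rank

*Proof of Theorem 2.1.* Let $d=D-1$, $\eta=\varepsilon/2$, $\delta=1/\lceil d/\eta\rceil$ and $N=3/\delta$. Write $|x|=x_1+\dots+x_d$, and let $\mathbf e_r$ be the $r$th unit vector.

**Jobs.** The jobs at $x$ have size vector $(N^{-|x|},N^{x_1},\dots,N^{x_d})$.

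**Machines.** For an edge $e$ with ends $a,z$, let $g$ be the coordinatewise maximum of $a$ and $z$, and let $\lambda=\min(|a|,|z|)$. Its machines have speed vector $(c_0N^\lambda,c_1N^{-g_1},\dots,c_dN^{-g_d})$, with coefficients $c_r\in[\delta,2]$ chosen below.

**Processing Times.** We have
$$p(e,x)=c_0N^{\lambda-|x|}+\sum_{r=1}^dc_rN^{x_r-g_r}.$$
A positive exponent makes this at least $\delta N=3$. So we need only examine points with $x\le g$ and $|x|\ge\lambda$.

*Unit edge, $z=a+\mathbf e_r$.* Set $c_0=3-w(e,a)$ and $c_r=3-w(e,z)$, and set the other coefficients to $\delta$. The points to examine are $z$ and the points $z-\mathbf e_s$. At $a$ the main term is $c_0$, and at $z$ it is $c_r$. At $z-\mathbf e_s$ with $s\ne r$, the time is at least $c_0+c_r\ge3$.

*Falling diagonal.* Set $(c_0,c_1,c_2)=(\delta,2,2)$. At each end the main term is $2$. The only other point to examine is $g$, where the time is at least $4$.

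*Rising diagonal.* Set $(c_0,c_1,c_2)=(2,1,1)$. At the ends $g$ and $g-(1,1)$, the main terms are $c_1+c_2=2$ and $c_0=2$. At $g-\mathbf e_1$ and $g-\mathbf e_2$ the time is at least $1$, which is (R2). At $g-2\mathbf e_1$ and $g-2\mathbf e_2$ it is at least $3$.

At an end of any edge there are at most $d$ further terms, each at most $\max(\delta,2/N)=\delta$. So the network is realized with error $\eta$. Since $(3/2-\varepsilon)(2+2\eta)<3$, a $(3/2-\varepsilon)$-approximation decides $\varphi$.

**Parameters.** Multiply the size vectors by $N^{dL}$ and the speed vectors by $N^L/\delta$. All coordinates and processing times become positive integers, bounded by some $\Delta=2^{\Theta(S)}$ that does not depend on $M$.

Let $b=S$ be the least power of two with $S\ge4$ and $S^d\ge Q2^q$. Since $d\ge2$ and $Q\le2^q$, condition (1) holds. Moreover,
$$S^d/\log S=\Theta(\mu),\qquad S=o(\mu). \tag{4}$$

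Take $M=\max(2^{b+1},\Delta)$. Then $\Delta\le n$, and both $n$ and $|I|$ are $2^{\Theta(S)}$. The instance is built in time $2^{O(S)}$. An algorithm as in part 1 or 2 would decide $\varphi$ in time $2^{o(S^d/\log S)}=2^{o(\mu)}$, contradicting ETH.

For part 3, raise $M$ if necessary to $2^{\lceil(\log\Delta)^{1/\gamma}\rceil}$. Then $\log\Delta\le(\log n)^\gamma$. Since $1/\gamma<d$, the instance still has size $2^{o(\mu)}$. ∎

### 2.5 Factor 3/2 Hardness for Ordinary Rank

*Proof of Theorem 2.2.* Let $d=D-2$.

**Jobs.** Put $\theta_x=1/2$ if $x$ is an end of a falling diagonal, and $\theta_x=1$ otherwise.

**Machines.** For an edge $e$ with ends $a,z$, let
$$G_e(x)=\sum_{r=1}^d(x_r-a_r)(x_r-z_r).$$
At integer points every summand is a non-negative integer. For a unit edge, $G_e$ vanishes only at the two ends. For a diagonal, it vanishes only at the four corners of the square.

For a unit edge in direction $r$, let $H_e$ be the affine function of $x_r$ that equals $(3-w(e,x))/\theta_x$ at both ends. These two values lie in $\{1,2,4\}$. Let $H_e=2$ for a rising diagonal and $H_e=4$ for a falling one.

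**Processing Times.** Define
$$p(e,x)=\theta_x\bigl(8G_e(x)+H_e(x)\bigr).$$
Every row is a linear combination of the $d+2$ functions $\theta_x$, $\theta_xx_1,\dots,\theta_xx_d$ and $\theta_x\sum_rx_r^2$. So the rank is at most $D$.

Condition (R1) holds with $\eta=0$. At the other two corners of its square, a rising diagonal gives time $1$ and a falling diagonal gives time $4$.

At every remaining point $G_e(x)\ge1$. We also have $H_e(x)\ge1-3G_e(x)$. For a unit edge this is because the slope is at most $3$ in absolute value, and $x_r$ is within distance $G_e(x)$ of $\{a_r,z_r\}$. Hence $p(e,x)\ge(5G_e(x)+1)/2\ge3$.

The network is thus realized with error $0$, and any ratio below $3/2$ decides $\varphi$.

**Parameters.** After doubling, all times are positive integers bounded by some $\Delta=\Theta(S^2)$. Choose $b=S$ as in Section 2.4 and $M=2^{b+1}$. By (4), $\Delta^{D/2-1}/\log\Delta=\Theta(\mu)$ and $|I|=2^{o(\mu)}$. This proves the first claim.

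For NP-hardness, take $b=4$, $S=Q2^q$ and $M=\max(32,\Delta)$. The reduction then runs in polynomial time, and $\Delta\le n$. ∎

## 3 Algorithmic Results

**Theorem 3.1.** *Fix $D\ge3$ and $\varepsilon>0$. On matrices of spread at most $\Delta$, a $(1+\varepsilon)$-approximation can be computed in time $2^{O(K\log K)}+|I|^{O(1)}$. Here $K=O((\log\Delta)^{D-1})$ for positive rank at most $D$, and $K=O(\Delta^{D/2-1})$ for ordinary rank at most $D$.*

In particular, $\mathsf{LRS}(D)$ has a PTAS when $\log\Delta\le(\log n)^\gamma$ for a fixed $\gamma<1/(D-1)$. This matches the threshold in part 3 of Theorem 2.1. The proof uses two known results.

**Lemma 3.1.** (Jansen and Maack [11, Theorem 2]) *If every row of $P$ is a positive multiple of one of $K$ given rows, then for fixed $\varepsilon$ a $(1+\varepsilon)$-approximation can be computed in time $2^{O(K\log K)}+|I|^{O(1)}$.*

**Lemma 3.2.** (Arya, da Fonseca and Mount [3]) *Fix $k\ge2$. Let $C\subset\mathbb R^k$ be a convex body with centroid at the origin, and let $0<\delta\le1$. Then $C$ can be covered by $O(\delta^{-(k-1)/2})$ centrally symmetric convex bodies, each of which stays inside $(1+\delta)C$ when doubled about its center.*

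*Proof of Theorem 3.1.* Call machines $i,i'$ *close* if $p_{ij}p_{i'j'}\le(1+\varepsilon)p_{ij'}p_{i'j}$ for all jobs $j,j'$. Greedily choose a maximal set of representative machines, no two of them close.

For each machine $i$, take a close representative $r$. Replace row $i$ by row $r$ multiplied by $\max_jp_{ij}/p_{rj}$. Each entry grows by a factor between $1$ and $1+\varepsilon$. Lemma 3.1 now gives a $(1+\varepsilon)^2$-approximation, which suffices after rescaling $\varepsilon$.

To bound the number of representatives, we show that the machines fall into $K$ classes of pairwise close machines. The algorithm need not find these classes. Closeness is unchanged by scaling rows and columns, so assume $1\le p_{ij}\le\Delta$. Let $\zeta>0$ satisfy $(1+2\zeta)^4\le1+\varepsilon$.

**Positive rank.** Delete any coordinate that is zero for all jobs, and scale the others so that $\max_ju_{jr}=1$. Then $v_{ir}\le\Delta$. Let $v'_{ir}=\max(v_{ir},\zeta/D)$. Using $\mathbf v'_i$ increases each processing time by a factor of at most $1+\zeta$.

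Classify the machines by rounding the $D-1$ ratios $v'_{ir}/v'_{i1}$ down to powers of $1+\zeta$. There are $O((\log\Delta)^{D-1})$ classes. Two machines in one class satisfy the closeness inequality with factor $(1+\zeta)^4$.

**Ordinary rank.** A non-negative matrix of rank at most two has the same positive rank [9]. So we may assume that the rank is exactly $D\ge3$, with $\mathbf u_j,\mathbf v_i\in\mathbb R^D$.

Let $\mathbf u_*$ be the centroid of the convex hull of the $\mathbf u_j$. A non-negative affine function on a convex body of dimension at most $D$ takes at least $1/(D+1)$ of its maximum at the centroid. Thus
$$\max_jp_{ij}/(D+1)\le\mathbf u_*\cdot\mathbf v_i\le\Delta .$$
The points $x_i=\mathbf v_i/(\mathbf u_*\cdot\mathbf v_i)$ have a convex hull $C$ of dimension $D-1$. On $C$, each function $f_j(x)=\mathbf u_j\cdot x$ takes values in $[1/\Delta,D+1]$. It therefore stays non-negative when $C$ is expanded about its centroid by $1+\delta$, where $\delta=1/((D+1)\Delta)$.

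Lemma 3.2 covers $C$ by $O(\Delta^{D/2-1})$ bodies. Let $A$ be one of them, with center $z$. Non-negativity on its double gives $|f_j(x)-f_j(z)|\le f_j(z)/2$ for all $x\in A$.

Cover $A$ by $O(1)$ translates of $\zeta A$. If $x,x'\in A$ lie in the same translate, then
$$|f_j(x)-f_j(x')|\le\zeta f_j(z)\le2\zeta f_j(x')\quad\text{for all }j.$$
So machines whose points $x_i$ lie in the same body and the same translate are close. ∎

## 4 The General LRS(4) Problem

We now drop the bound on the aspect ratio. The reduction below routes each assignment through a private machine, a device similar to those in [4]. The point is that the resulting instance fits in four coordinates.

**Theorem 4.1.** *If $\mathsf{LRS}(4)$ has a polynomial time $\rho$-approximation for a constant $\rho<2$, then unrelated machines have a polynomial time $(\rho+\varepsilon)$-approximation for every fixed $\varepsilon>0$.*

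*Proof.* By binary search and scaling, it suffices to find a schedule of makespan at most $\rho+\varepsilon$ whenever the optimum is at most $1$. Number the machines $1,\dots,m$. Number the pairs $(i,j)$ with $p_{ij}\le1$ so that those of job $j$ form an interval $[a_j,z_j]$. Choose $\delta=\Theta(1/n)$, $\delta\le1$, with $\rho(1+2n\delta)<\min(2,\rho+\varepsilon)$, and put $N=2/\delta$. Create the following jobs and machines.

| Job or machine | Vector |
|---|---|
| Original machine $i$ | $(N^{-i},\ N^i,\ 0,\ 0)$ |
| Private machine of pair $k$ | $(N^{-m-1},\ 0,\ N^{-k},\ N^k)$ |
| Token job of pair $k=(i,j)$ | $((p_{ij}+\delta)N^i,\ \delta N^{-i},\ N^k,\ \delta N^{-k})$ |
| Selector job of $j$ | $(N^{m+1},\ 0,\ \delta N^{a_j},\ \delta N^{-z_j})$ |

The token of $(i,j)$ takes time $p_{ij}+2\delta$ on machine $i$, and time in $[1,1+2\delta]$ on its private machine. The selector of $j$ takes time in $[1,1+2\delta]$ on the private machines of the pairs of $j$. All other times are at least $2$.

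**Completeness.** Take a schedule of makespan at most $1$. If it sends $j$ to $i$, put the selector of $j$ on the private machine of $(i,j)$, and that pair's token on machine $i$. Put all other tokens on their private machines. The makespan is at most $1+2n\delta$.

**Soundness.** Take a schedule of the new instance with makespan $C<2$. The selector of $j$ is on the private machine of some pair $(i,j)$. That pair's token cannot share the machine, so it is on machine $i$. Sending each $j$ to this $i$ gives makespan at most $C$ in the original instance. ∎

A recent preprint [2, Theorem 1] shows that, under its hypothesis of deterministic Almost-ETH, unrelated machines have no deterministic polynomial time $(2-\varepsilon)$-approximation for any constant $\varepsilon>0$. Given that result, the ratio $2$ is optimal already for $\mathsf{LRS}(4)$ under the same hypothesis.

## 5 Open Problems

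Our upper and lower bounds on $F$ differ by a factor $(\log\log\Delta)^2$ for positive rank, and by $(\log\Delta)^2$ for ordinary rank. In each case one logarithm comes from the routing network, and the other from integer programming [13] inside Lemma 3.1. Can either be removed?

For ordinary rank three, Theorem 3.1 gives $F=O(\sqrt\Delta\log\Delta)$. The grid of Section 2.5 is one-dimensional in that case, and we have no matching lower bound. We also do not know whether Theorem 4.1 holds for $\mathsf{LRS}(3)$.
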